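\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\sT{{\sf T}}
\def\<{\langle}\def\>{\rangle}\def\eps{\varepsilon}\def\normal{{\sf N}}
\def\cD{\mathcal D}\def\cE{\mathcal E}\def\op{{\rm op}}\def\one{\mathbf 1}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}\DeclareMathOperator{\sign}{sign}

\title{Approximate Message Passing with Black-Box Initialization\\ for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State evolution describes approximate message passing (AMP) when the starting point is independent of the design matrix. Mondelli and Venkataramanan extended it to a spectral starting point in generalized linear models, using a correction term that is specific to that estimator. We ask what replaces this term for a general estimator, and find that one rule works for all of them: split the samples into $K$ folds and start AMP from the out-of-fold predictions.

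We prove that this algorithm, which uses every sample in every iteration, obeys the same state evolution as AMP with an independent initialization of equal quality. The estimator can be any measurable function of bounded norm. It need not be stable, symmetric or efficiently computable. For the spectral estimator, the out-of-fold predictions approach the corrected initialization of Mondelli and Venkataramanan as $K$ grows. We also show that independence between each estimate and its held-out fold is not enough for the theorem, and that leave-one-out predictions can fail. The proof combines Gaussian interpolation with a counting argument from multiparty communication complexity.
\end{abstract}

\section{Introduction}

Let $x\in\R^d$ be an unknown signal, observed through $n$ independent pairs $(a_i,y_i)$ in which $a_i$ is Gaussian and the law of $y_i$ depends on $a_i$ only through $\<a_i,x\>$. Linear regression, logistic regression and phase retrieval are examples of such a generalized linear model (GLM). When $n/d\to\delta$, the signal can be estimated by approximate message passing (AMP) \cite{BM11}, in the generalized form (GAMP) due to Rangan \cite{Ran11}. Each GAMP iterate behaves like a multiple of $x$ plus Gaussian noise, and a scalar recursion called \emph{state evolution} gives the strength of both terms.

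The standard theory requires the starting vector to be independent of the matrix $A$ with rows $a_i$. Mondelli and Venkataramanan \cite{MV21} removed this requirement for the spectral estimator. Their algorithm subtracts from the fitted values of that estimator a correction built from its preprocessing function; see \eqref{eq:MV}. Both the correction and the proof come from the fact that the spectral estimator is the limit of another, ``artificial'', AMP iteration. No such representation is available in general for the output of a semidefinite program, a lattice algorithm, a trained network or an exhaustive search. \emph{What is the correction for such an estimator, and is there one at all?}

We show that there is always one, and that computing it takes only black-box access to the estimator. Split the samples into $K$ folds and predict each fold with the estimator trained on the others. Start GAMP from these predictions, with one memory coefficient per fold in the first step, and then run ordinary GAMP on the full data. Theorem \ref{thm:main} says that state evolution holds for every estimator of bounded norm. The estimator enters the limit only through the norms of its outputs and their correlations with $x$. Proposition \ref{prop:spec} shows that the correction of \cite{MV21} is the large-$K$ limit of this rule.

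The difficulty is that the dependence between folds is circular. Each estimate is independent of the fold on which it is evaluated, so the contribution of a single fold to the first iterate is Gaussian. But the other $K-1$ estimates are arbitrary functions of that fold. They can carry order $d$ bits about it, which is as much as an entire AMP iterate, and GAMP goes on to mix all $K$ contributions and multiply by $A$ again. Section \ref{sec:counter} shows that the danger is real. State evolution can fail even if each estimate is independent of the \emph{whole} data set, and it can fail for leave-one-out predictions.

Our proof replaces the estimates by independent noise, one component at a time. The memory terms of GAMP make the derivative along this path a Gaussian divergence, up to a small error. Its expectation measures how much the other estimates reveal about one fold in the direction being removed. To bound it, we regard the estimates as messages from players who see every fold but their own, and adapt the lower bound argument for simultaneous messages of Babai, G\'al, Kimmel and Lokam \cite{BGKL03} (see also \cite{PRS97}).

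\vspace{1em}
\noindent\textbf{Other related work.}
Spectral initialization of AMP has been analyzed for spiked matrices \cite{MoV21}, for rotationally invariant noise \cite{ZWF21}, and for orthogonally invariant GLMs \cite{ZJVM26}. Random initialization is treated over growing time horizons in \cite{LFW23,CSX26}. The framework of \cite{CCPV25} allows first-order steps to be interleaved with strongly convex--concave saddle point problems. Each of these results uses the specific form of the procedure that precedes AMP. We know of none that covers arbitrary estimators.

The reading of AMP's sample-side iterates as leave-one-out predictions comes from the cavity method; see \cite{OK16,BHX23}. Cross-fitting is a classical device in semiparametric statistics \cite{Sch86,CCD18}, where the folds decouple because the fitted quantity is consistent. In the proportional regime consistency fails, and the folds can be correlated at the scale of the central limit theorem \cite{JMSS22}. Central limit theorems for scalar cross-fitted averages are known under stability or locality conditions on the learner \cite{AZ20,Fav26}. The object studied here is the empirical distribution of high-dimensional iterates, and we impose no such condition.

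\section{Preliminaries}

\noindent\textbf{Notation and definitions.}
We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, and $W_2$ for the quadratic Wasserstein distance. A function $\psi:\R^2\to\R$ belongs to ${\rm PL}(2)$ if $|\psi(a)-\psi(b)|\le C(1+\|a\|+\|b\|)\|a-b\|$ for some $C$. Limits are taken as $d\to\infty$ with $n/d\to\delta\in(0,\infty)$.

\vspace{1em}
\noindent\textbf{Generalized linear models.}
We make two assumptions.
\begin{itemize}
\item[\textbf{(A1)}] The signal is deterministic, $\|x\|^2=d$, and its empirical distribution converges in $W_2$ to the law of a random variable $X$.
\item[\textbf{(A2)}] The pairs $(a_i,y_i)$ are i.i.d., with $a_i\sim\normal(0,I_d/d)$ and $y_i\sim p_{Y|G}(\cdot\mid g_i)$, where $g=Ax$. For $G\sim\normal(0,1)$ and $Y\sim p_{Y|G}(\cdot\mid G)$, we have $\E Y^2<\infty$.
\end{itemize}

\noindent\textbf{Cross-fitted initialization.}
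Fix $K\ge2$ and a deterministic partition of $[n]$ into folds $I_1,\dots,I_K$ with $|I_k|/n\to1/K$. Let $\cD_k=(a_i,y_i)_{i\in I_k}$, and let $P_k$ be the coordinate projector of $\R^n$ onto $I_k$. We call $(\hat x^{(k)})_{k\in[K]}$ a \emph{cross-fitted family} if, for an integer $B$ not depending on $d$,
\begin{equation}\label{eq:family}
\hat x^{(k)}=\sqrt d\,\sum_{j=1}^B\alpha_{kj}\,e_{kj},\qquad \|e_{kj}\|\le1,\quad|\alpha_{kj}|\le B.
\end{equation}
Here $e_{kj}\in\R^d$ is a measurable function of $(\cD_l)_{l\ne k}$, and the scalars $\alpha_{kj}$ are measurable functions of all the data.

In the basic case, $\hat x^{(k)}$ is the output of an estimator trained without fold $k$, and its norm is at most $B\sqrt d$. The form \eqref{eq:family} also lets us use the full data to rescale, select or combine finitely many estimators. The quality of the family is recorded by $\hat\vartheta=(\hat\mu_k,\hat\sigma_k)_{k\in[K]}$, where
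\begin{equation}
\hat\mu_k=\frac{\<x,\hat x^{(k)}\>}{\sqrt\delta\,d},\qquad
\hat\sigma_k=\Big(\frac{\|\hat x^{(k)}\|^2}{\delta d}-\hat\mu_k^2\Big)^{1/2}.
\end{equation}
We do not assume that $\hat\vartheta$ converges or concentrates.

\section{Generalized Approximate Message Passing with Black-Box Initialization}

Let $f_t:\R\to\R$ ($t\ge1$) and $h_t:\R^2\to\R$ ($t\ge0$) be Lipschitz functions, applied entrywise. Let $f_t'$ and $h_t'$ be bounded Borel versions of their derivatives in the first argument. The algorithm starts with
\begin{equation}\label{eq:init}
u^0=\frac1{\sqrt\delta}\sum_{k=1}^KP_kA\hat x^{(k)},\qquad
x^1=\frac1{\sqrt\delta}A^\sT h_0(u^0;y)-\sum_{k=1}^K{\sf c}_{0,k}\,\hat x^{(k)},
\end{equation}
where ${\sf c}_{0,k}=\frac1n\sum_{i\in I_k}h_0'(u_i^0;y_i)$. The folds play no further role. For $t\ge1$,
\begin{equation}\label{eq:gamp}
u^t=\frac1{\sqrt\delta}Af_t(x^t)-{\sf b}_t\,h_{t-1}(u^{t-1};y),\qquad
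x^{t+1}=\frac1{\sqrt\delta}A^\sT h_t(u^t;y)-{\sf c}_t\,f_t(x^t),
\end{equation}
with the usual memory coefficients ${\sf b}_t=\frac1n\sum_{j=1}^df_t'(x_j^t)$ and ${\sf c}_t=\frac1n\sum_{i=1}^nh_t'(u_i^t;y_i)$.

We now define the state evolution started from a parameter $\vartheta=(\mu_k,\sigma_k)_{k\in[K]}$. Let $W\sim\normal(0,1)$ be independent of $(X,G,Y)$. Put $U_{0,k}=\mu_kG+\sigma_kW$, and let $U_0$ equal $U_{0,k}$ for an independent uniform $k$. Set
\begin{equation}\label{eq:SE0}
\mu_{X,1}=\frac{\sqrt\delta}K\sum_{k=1}^K\E\{Gh_0(U_{0,k};Y)-\mu_kh_0'(U_{0,k};Y)\},\qquad
\sigma_{X,1}^2=\E\{h_0(U_0;Y)^2\}.
\end{equation}
For $t\ge1$, let $X_t=\mu_{X,t}X+\sigma_{X,t}W$ and $U_t=\mu_{U,t}G+\sigma_{U,t}W$, where
\begin{equation}\label{eq:SE}
\begin{aligned}
\mu_{U,t}&=\E\{Xf_t(X_t)\}/\sqrt\delta, &
\sigma_{U,t}^2&=\E\{f_t(X_t)^2\}/\delta-\mu_{U,t}^2,\\
\mu_{X,t+1}&=\sqrt\delta\,\E\{Gh_t(U_t;Y)-\mu_{U,t}h_t'(U_t;Y)\},\qquad &
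\sigma_{X,t+1}^2&=\E\{h_t(U_t;Y)^2\}.
\end{aligned}
\end{equation}
We write $\E_\vartheta$ for expectation over these scalar variables. We call $\vartheta$ \emph{regular up to time $t$} if, almost surely, $h_s'$ is continuous at $(U_s,Y)$ for $0\le s\le t$ and $f_s'$ is continuous at $X_s$ for $1\le s\le t$.

\begin{theorem}\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A2)}, fix $K\ge2$ and $t\ge0$, and run \eqref{eq:init}--\eqref{eq:gamp} from any cross-fitted family. Suppose that the derivatives $f_s',h_s'$ are continuous or, more generally, that ${\rm dist}(\hat\vartheta,\Theta)\to0$ in probability for some compact set $\Theta$ of parameters that are regular up to time $t$. Then, for every $\psi\in{\rm PL}(2)$, in probability,
\begin{align}
\frac1d\sum_{j=1}^d\psi(x_j,x_j^{t+1})-\E_{\hat\vartheta}\{\psi(X,X_{t+1})\}&\longrightarrow0,\label{eq:mainX}\\
\frac1n\sum_{i=1}^n\psi(y_i,u_i^t)-\E_{\hat\vartheta}\{\psi(Y,U_t)\}&\longrightarrow0.\label{eq:mainU}
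\end{align}
\end{theorem}

Section \ref{sec:sketch} outlines the proof, and Appendices \ref{app:main} and \ref{app:trace} give it in full.

If $(\hat\mu_k,\hat\sigma_k)\to(\mu,\sigma)$ for every $k$, then \eqref{eq:SE0} is just \eqref{eq:SE} with $(\mu_{U,0},\sigma_{U,0})=(\mu,\sigma)$. Thus $K$ calls to an estimator are worth exactly as much as an oracle that supplies an equally good vector independent of $A$. This matters most when state evolution has several stable fixed points, as in the hard phases of \cite{BKM19}. An estimator whose quality lies in the basin of attraction of a fixed point is carried to that fixed point, however the estimator was obtained.

When the derivatives are continuous, the theorem holds for every sequence of families, so it holds uniformly over all families with given $K$ and $B$. Randomized estimators are therefore covered, by conditioning on their seeds. By a diagonal argument, one may also let $K\to\infty$ sufficiently slowly, so that each estimate is trained on $(1-o(1))n$ samples.

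\vspace{1em}
\noindent\textbf{Sign symmetry.}
In phase retrieval the $\hat\mu_k$ can have different signs. Suppose that $h_0$ is odd in its first argument. Replacing $\hat x^{(k)}$ by $-\hat x^{(k)}$ then flips the $k$-th summand of $\mu_{X,1}$ and leaves $\sigma_{X,1}$ unchanged. By \eqref{eq:mainX}, the signs that maximize $\|x^1\|$ asymptotically maximize $|\mu_{X,1}|$, and so align the summands. This data-dependent choice is allowed in \eqref{eq:family}.

\vspace{1em}
\noindent\textbf{The first iterate in a linear model.}
Suppose that $Y$ is $G$ plus independent noise, and take $h_0(u;y)=y/\sqrt\delta-u$. With $\hat y=\sqrt\delta\,u^0$, we get $x^1=\sum_k\frac{|I_k|}n\hat x^{(k)}+\frac1\delta A^\sT(y-\hat y)$. The theorem says that the empirical distribution of $x^1-x$ is asymptotically $\normal(0,\|y-\hat y\|^2/(\delta n))$. For convex penalized estimators, Gaussian errors are obtained through a degrees-of-freedom adjustment \cite{BZ23}; here the estimator is arbitrary.

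\vspace{1em}
\noindent\textbf{What does the spectral correction compute?}
Let $Z_{\rm s}=\diag(\mathcal T_{\rm s}(y_i))$ for a bounded preprocessing function $\mathcal T_{\rm s}$. Let $\hat s$ and $\hat s_k$ be unit leading eigenvectors of $A^\sT Z_{\rm s}A$ and $A^\sT(I-P_k)Z_{\rm s}A$, with signs chosen so that their inner products with $x$ are nonnegative. For a Lipschitz $f_0$, the algorithm of \cite{MV21} starts from $x^0=\sqrt{d/\delta}\,\hat s$ and
\begin{equation}\label{eq:MV}
u^0_{\rm MV}=\frac1{\sqrt\delta}Af_0(x^0)-{\sf b}_0\frac{\sqrt\delta}{\lambda_\delta^*}Z_{\rm s}Ax^0,\qquad{\sf b}_0=\frac1n\sum_{j=1}^df_0'(x_j^0),
\end{equation}
where $\lambda_\delta^*$ is the scalar defined in \cite[Lemma 2.1]{MV21}. It turns out that the second term converts fitted values into cross-validated ones.

\begin{proposition}\label{prop:spec}
Assume the hypotheses of \cite[Theorem 1]{MV21}; in particular, $\<\hat s,x\>/\sqrt d\to a>0$. Let $u^0$ be given by \eqref{eq:init} with $\hat x^{(k)}=f_0(\sqrt{d/\delta}\,\hat s_k)$. There is a constant $C$ such that, for every sufficiently large fixed $K$, with probability tending to one,
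\[
\frac1n\|u^0-u^0_{\rm MV}\|^2+\frac1{Kd}\sum_{k=1}^K\|\hat x^{(k)}-f_0(x^0)\|^2\le\frac CK.
\]
\end{proposition}

The proof is in Appendix \ref{app:spec}.

\section{Two Counterexamples}\label{sec:counter}

In both examples $\|\hat x^{(k)}\|^2=\delta d$ and $h_0(u;y)=u+c$ for a constant $c$. Then \eqref{eq:SE0} gives $\mu_{X,1}=0$ and $\sigma_{X,1}^2=1+c^2$, so state evolution predicts that $\|x^1\|^2/d\to1+c^2$.

\vspace{1em}
\noindent\textbf{Independence from the held-out fold is not enough.}
Take $K=2$ and $c=0$. Then $x^1=S_1\hat x^{(1)}+S_2\hat x^{(2)}$, where $S_k=\frac1\delta A^\sT P_kA-\frac{|I_k|}nI$. Let $\omega$ be uniform on the sphere of radius $\sqrt{\delta d}$ and independent of the data, and set $\hat x^{(k)}=\sign(S_k)\,\omega$. The matrix $\sign(S_k)$ is orthogonal, so each $\hat x^{(k)}$ is uniform on the sphere and independent of $(A,y)$.

However, $x^1=(|S_1|+|S_2|)\,\omega$. By the Marchenko--Pastur law, $\frac1d\tr S_k^2\to\frac1{2\delta}$ and $\frac1d\tr|S_k|\to\ell$ for some $\ell>0$. The two matrices are independent and rotationally invariant, so $\frac1d\tr(|S_1||S_2|)\to\ell^2$. Hence $\|x^1\|^2/d\to1+2\delta\ell^2>1$.

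\vspace{1em}
\noindent\textbf{Leave-one-out predictions can fail.}
Take $c=1$ and $K=n/m$ folds of a fixed size $m\ge1$. We use a parity rule, as in hat-guessing puzzles and in the classical examples of unstable cross-validation \cite{KR99}. Let $s_l=\sign(\sum_{i\in I_l}A_{i1})$ and $s=\prod_ls_l$, and let $\hat x^{(k)}$ be the first basis vector multiplied by $\sqrt{\delta d}\prod_{l\ne k}s_l$. This is a function of the other folds.

For $i\in I_k$ we have $u_i^0=s\,s_k\sqrt d\,A_{i1}$. The entries of $u^0$ therefore have empirical mean $s\sqrt{2/(\pi m)}+o_P(1)$ and second moment $1+o_P(1)$. Given the first column of $A$, the entries $x^1_2,\dots,x^1_d$ are i.i.d.\ $\normal(0,\|h_0(u^0;y)\|^2/(\delta d))$. Also $x_1^1=O_P(1)$, because the variables $s_k\sum_{i\in I_k}A_{i1}^2$ are independent and symmetric, as are the $s_k$. Hence
\[
\|x^1\|^2/d=2+2s\sqrt{2/(\pi m)}+o_P(1),
\]
and state evolution fails for every fixed fold size.

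\section{Sketch of the Proof of Theorem \ref{thm:main}}\label{sec:sketch}

Put $N=\delta d$ and $M=A/\sqrt\delta$, so that $M$ has i.i.d.\ $\normal(0,1/N)$ entries. Write $\|v\|_N=\|v\|/\sqrt N$, and let $Q$ be the orthogonal projector onto $x^\perp$.

\vspace{1em}
\noindent\textbf{The padded GAMP algorithm.}
We list the iterates in a single sequence, $z^{2t}=u^t$ and $z^{2t-1}=x^t$. Accordingly, $\varphi_{2t}=h_t(\cdot\,;y)$ and $\varphi_{2t-1}=f_t$, while $M_s=M^\sT$ for even $s$ and $M_s=M$ for odd $s$. Fix a deterministic $\vartheta$ with all $\sigma_k>0$, and define
\[
\beta_{0,k}=\frac1K\E_\vartheta h_0'(U_{0,k};Y),\qquad
\beta_{2t-1}=\frac1\delta\E_\vartheta f_t'(X_t),\qquad
\beta_{2t}=\E_\vartheta h_t'(U_t;Y)\qquad(t\ge1).
\]
An \emph{input} is a tuple $v=(v_1,\dots,v_K)$ of vectors in $x^\perp$ with $\|v_k\|_N<\sigma_k$. Let $\xi\sim\normal(0,I_n)$ be independent of the data, and put $\tau_k=(\sigma_k^2-\|v_k\|_N^2)^{1/2}$. The padded GAMP is
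\begin{equation}\label{eq:pad}
\begin{aligned}
z^0&=\textstyle\sum_kP_k(\mu_kg+Mv_k+\tau_k\xi),\\
z^1&=M^\sT\varphi_0(z^0)-\textstyle\sum_k\beta_{0,k}(\sqrt\delta\mu_kx+v_k),\\
z^{s+1}&=M_s\varphi_s(z^s)-\beta_s\varphi_{s-1}(z^{s-1}),\qquad s\ge1.
\end{aligned}
\end{equation}
When $v_k=Q\hat x^{(k)}$ and $\vartheta\approx\hat\vartheta$, this is close to the true algorithm. When $v=0$, the standard theory applies. The padding $\tau_k\xi$ keeps the predicted limit fixed as we move from one to the other.

\vspace{1em}
\noindent\textbf{Analysis of the derivative.}
When $v_k$ moves in a direction $w$, the derivative of a test statistic is a Gaussian divergence plus a remainder (Lemma \ref{lem:deriv}). The memory terms make the remainder small. Since $v$ is a rough function of $M$, we cannot integrate by parts in $M$, and we do so in a small independent perturbation of $M$ instead. What is left is a correlation $\E\<\zeta,Zw\>$. Here $Z$ is a Gaussian component of fold $k$, and $\zeta$ depends on $Z$ only through the input.

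\vspace{1em}
\noindent\textbf{Analysis of the dependence between folds.}
Suppose that $w$ depends on a set $S$ of folds with $k\notin S$, and that no component of the input depends on more than $|S|$ folds. Then any component that sees fold $k$ must miss some fold in $S$. Draw $R$ copies of each fold in $S$. This creates $R^{|S|}$ versions of $w$, but only $O(R^{|S|-1})$ versions of the components that see $Z$. If the versions of $w$ are nearly orthogonal, those components cannot be informative about $Zw$ for most of them (Lemma \ref{lem:grid}).

Near-orthogonality can always be arranged by splitting off finitely many vectors that depend on fewer folds (Lemma \ref{lem:split}). We remove the components in order of decreasing $|S|$ until $v=0$.

\section{Discussion}

The correction in spectrally initialized GAMP is an instance of a general rule, and the rule gives state evolution for every estimator. For the spectral estimator itself, the formula of \cite{MV21} has two advantages: it needs one eigenvector instead of $K$, and its analysis gives almost sure convergence. Our theorem gives convergence in probability for a fixed number of iterations, and it relies on Gaussian sensing vectors.

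We have not determined how fast $K$ may grow. The theorem holds for slowly growing $K$ and fails for folds of fixed size. Our argument needs $R^{K-1}$ nearly orthogonal vectors in $\R^d$, so it cannot go beyond $K$ of order $\log d$. It is open whether $K=o(n)$ suffices.

\appendix

\section{Proof of Proposition \ref{prop:spec}}\label{app:spec}

Constants here do not depend on $K$, and inequalities hold with probability tending to one. Let $D=A^\sT Z_{\rm s}A$. Since $\hat s_k$ maximizes the quadratic form of $D-A^\sT P_kZ_{\rm s}A$,
\[
\hat s^\sT D\hat s-\hat s_k^\sT D\hat s_k\le\|Z_{\rm s}\|_\op\big(\|P_kA\hat s\|^2+\|P_kA\hat s_k\|^2\big).
\]
We have $\sum_k\|P_kA\hat s\|^2\le\|A\|_\op^2$. Also $\|P_kA\hat s_k\|^2\to\delta/K$, because $\hat s_k$ is independent of $\cD_k$. Under our hypotheses, the gap between the two largest eigenvalues of $D$ has a positive limit \cite[Lemma 2]{MM19}. Hence $\sum_k(1-\<\hat s,\hat s_k\>^2)\le C$.

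The choice of signs gives $\|\hat s+\hat s_k\|\ge a/2$. Since $\|\hat s-\hat s_k\|^2\|\hat s+\hat s_k\|^2=4(1-\<\hat s,\hat s_k\>^2)$, it follows that
\begin{equation}\label{eq:stab}
\sum_k\|\hat s-\hat s_k\|^2\le C,\qquad\sum_k\|f_0(x^0)-\hat x^{(k)}\|_N^2\le C.
\end{equation}
For large $K$, some $\hat s_k$ thus has correlation at least $a/2$ with $x$. By \cite[Lemma 2.1]{MV21}, the ratio $\delta'=\delta(1-1/K)$ is then also above the spectral threshold.

We next use the artificial GAMP of \cite{MV21}, whose initialization is independent of $A$. By Lemma B.3 and the proofs of Lemma B.5 and Theorem 1 there, its iterates after $T$ steps satisfy $\|\tilde x^T-x^0\|_N\to0$ and $\|\tilde u^T-u^0_{\rm MV}\|_N\to0$, as $d\to\infty$ and then $T\to\infty$. The vector $\tilde u^T$ equals $M\phi$ minus a memory term, where $\phi=f_0(\tilde x^T)$.

Run the same construction on the samples outside $I_k$. After its nonlinearities are multiplied by $\sqrt{\delta/\delta'}$, this run is a GAMP with the full matrix $M$ whose output functions vanish on $I_k$. Take its last denoiser to be $f_0(\sqrt{\delta'/\delta}\,\cdot)$, and denote its last two vectors by $\phi'$ and $\tilde u'$. Then $\|\phi'-\hat x^{(k)}\|_N\to0$ in the same iterated limit. Moreover $P_k\tilde u'=P_kM\phi'$, since the memory term vanishes on $I_k$.

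Together the two runs form an AMP with matrix-valued iterates and an independent initialization. By its state evolution \cite{JM13}, the empirical second moments of $(\tilde u^T,\tilde u')$ over $I_k$ have the same limit as the Gram matrix of $(\phi,\phi')/\sqrt N$. Letting $T\to\infty$, we obtain
\[
\frac1{|I_k|}\|P_k(u^0_{\rm MV}-u^0)\|^2-\|f_0(x^0)-\hat x^{(k)}\|_N^2\longrightarrow0
\]
in probability. Averaging over $k$ and using \eqref{eq:stab} completes the proof. \qed

\section{Proof of the Main Result}\label{app:main}

\subsection{The Padded GAMP Algorithm}

Until Appendix \ref{app:final}, the parameter $\vartheta$ is fixed with all $\sigma_k>0$, and $f_t,h_t$ are smooth with compact support. We say that \emph{state evolution holds at step $T$} if the empirical law of $(x,z^T)$ for odd $T$, or of $(y,z^T)$ for even $T$, converges in $W_2$, in probability, to the law given by \eqref{eq:SE0}--\eqref{eq:SE}. At $T=0$ we require this within each fold, with limit the law of $(Y,U_{0,k})$.

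We start from the following known result.

\begin{proposition}[\cite{BM11,JM13,BMN20}]\label{prop:std}
For $v=0$, state evolution holds at every step of \eqref{eq:pad}.
\end{proposition}

This is GAMP started from a linear estimator. Indeed, $(z^0,g,y)$ is independent of $MQ$, and the law of large numbers gives both step $0$ and $z^1=QM^\sT\varphi_0(z^0)+(\mu_{X,1}+o_P(1))x$. Condition on $(z^0,g,y)$. Up to errors of norm $o_P(\sqrt d)$, the vectors $x^t-\mu_{X,t}x$ and $u^t-\mu_{U,t}g$ then follow the standard rectangular AMP recursion, with an independent initialization and nonlinearities $f_t(\mu_{X,t}x+\cdot)-\sqrt\delta\mu_{U,t}x$ and $h_t(\mu_{U,t}g+\cdot\,;y)$.

An \emph{atom with support} $S\subseteq[K]$ is a measurable function of $(\cD_l)_{l\in S}$ with values in the unit ball of $x^\perp$. A sequence of random inputs is \emph{admissible} if, for some $\kappa>0$,
\begin{equation}\label{eq:adm}
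v_k=\sqrt N\sum_j\alpha_{kj}e_{kj},\qquad\|v_k\|_N\le\sigma_k-\kappa,\qquad k\in[K].
\end{equation}
Here $e_{kj}$ is an atom whose support $S_{kj}$ does not contain $k$, and the $\alpha_{kj}$ are functions of all the data. The number of terms and the coefficients must be bounded uniformly in $d$.

\begin{proposition}\label{prop:pad}
For every admissible input, state evolution holds at every step of \eqref{eq:pad}.
\end{proposition}

To prove this at step $T$, it suffices to treat the statistics $F=\frac1N\sum_i\psi_i(z_i^T)$ of the following form. Either $\psi_i(z)=z^2$, or $\psi_i(z)$ equals $\psi(x_i,z)$ (odd $T$) or $\psi(y_i,z)$ (even $T$) for some $\psi\in C_c^\infty(\R^2)$. At $T=0$ the sum runs over one fold. Let $F_*$ be the predicted limit, let $\chi(a)=a^2/(1+a^2)$, and put
\[
\Phi(M,v)=\chi(F-F_*).
\]
We must show that $\E\Phi(M,v)\to0$. The vectors $g,y,\xi$ are further arguments of $\Phi$, and they are held fixed when $M$ varies.

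Let $\Lambda=1+\|M\|_\op+\|g\|_N+\|\xi\|_N$. Its moments are bounded, and $\P(\Lambda>L)\le e^{-cN}$ for a large constant $L$. For inputs obeying the norm bound in \eqref{eq:adm}, induction on $s$ gives
\begin{equation}\label{eq:lip}
\|z^s(M,v)-z^s(M',v')\|_N\le C(\Lambda+\|M'\|_\op)^C\Big(\|M-M'\|_\op+\max_k\|v_k-v_k'\|_N\Big).
\end{equation}
The constant depends on the inputs only through $\kappa$. The same bound holds for $|\Phi(M,v)-\Phi(M',v')|$.

\subsection{Analysis of the Derivative}

In this subsection $v$ is a free variable, and all statements are deterministic. Let $D_s=\diag(\varphi_s'(z^s))$. The Jacobian $J_{s,r}$ of $z^s$ with respect to an additive perturbation of $z^r$ satisfies
\begin{equation}\label{eq:J}
J_{r,r}=I,\qquad J_{r+1,r}=M_rD_r,\qquad J_{s+1,r}=M_sD_sJ_{s,r}-\beta_sD_{s-1}J_{s-1,r}\quad(s>r).
\end{equation}
The corresponding gradient of $F$ is $\eta^r=\frac1NJ_{T,r}^\sT(\psi_i'(z_i^T))_i$. Set $\Delta=0$ if $T=0$, and otherwise
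\[
\Delta(M,v)=\sum_k\Big|\frac1N\tr(P_kD_0)-\beta_{0,k}\Big|+\sum_{1\le s<T}\Big|\frac1N\tr D_s-\beta_s\Big|.
\]

\begin{lemma}\label{lem:deriv}
Fix $k$ and $w\in x^\perp$ with $\|w\|_N\le2\sigma_k$. Let $\partial_w$ be the derivative with respect to $v_k$ in the direction $w$. Put $\zeta=\chi'(F-F_*)P_k\eta^0$ and $\rho=\<v_k,w\>/N$, and define, at fixed $v$,
\[
\dv_w\zeta=\frac1N\sum_{i,j}w_j\frac{\partial\zeta_i}{\partial M_{ij}},\qquad\dv_\xi\zeta=\sum_i\frac{\partial\zeta_i}{\partial\xi_i}.
\]
Then $\|\zeta\|\le C\Lambda^C/\sqrt N$, and
\begin{equation}\label{eq:deriv}
\partial_w\Phi=\big[\<Mw,\zeta\>-\dv_w\zeta\big]-\frac\rho{\tau_k}\big[\<\xi,\zeta\>-\dv_\xi\zeta\big]+\mathcal R.
\end{equation}
The remainder satisfies $|\mathcal R|\le C\Lambda^C$. If $\Lambda\le L$, it also satisfies $|\mathcal R|\le C(N^{-1/2}+\eps_N(M)+\Delta)$, with $\eps_N$ as in Lemma \ref{lem:trace}.
\end{lemma}

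\begin{proof}
The vector $v_k$ enters \eqref{eq:pad} through $Mv_k$, through $\tau_k$, and through the memory term of $z^1$. Thus
\[
\partial_w\Phi=\<Mw,\zeta\>-\frac\rho{\tau_k}\<\xi,\zeta\>-\beta_{0,k}\,\chi'\,\<\eta^1,w\>.
\]
Abbreviate $\varphi_s(z^s)$ to $\varphi_s$. The gradient of $F$ in $M$ at fixed $z^0$, applied to $w$, is the vector
\[
q=\sum_{s<T,\ s\ {\rm even}}\<\eta^{s+1},w\>\,\varphi_s+\sum_{s<T,\ s\ {\rm odd}}\<\varphi_s,w\>\,\eta^{s+1}.
\]
Let $\mathcal H=\tr(P_k\nabla^2_{z^0}\Phi)$. The chain rule and the symmetry of second derivatives give
\[
\dv_\xi\zeta=\tau_k\mathcal H,\qquad
\dv_w\zeta=\rho\,\mathcal H+\frac1N\tr\Big(P_k\frac{\partial(\chi'q)}{\partial z^0}\Big).
\]
The terms in $\mathcal H$ cancel in \eqref{eq:deriv}, which therefore holds with
\begin{equation}\label{eq:R}
\mathcal R=\chi'\cdot\Big[\frac1N\tr\Big(P_k\frac{\partial q}{\partial z^0}\Big)-\beta_{0,k}\<\eta^1,w\>\Big]+\frac{\chi''}N\<P_kq,\eta^0\>.
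\end{equation}

Let $H_r=\partial\eta^r/\partial z^0$. The only nonlinear operations in $F$ are the $\varphi_s$ and the $\psi_i$. Hence
\[
H_r=\sum_{s=r}^TJ_{s,r}^\sT E_sJ_{s,0},\qquad
E_s=\diag\big(\varphi_s''(z^s)\circ(M_s^\sT\eta^{s+1}-\beta_{s+1}\eta^{s+2})\big)\quad(s<T),
\]
where $E_T=\frac1N\diag(\psi_i''(z_i^T))$, $\eta^{T+1}=0$, and $\circ$ is the entrywise product. Up to factors $C\Lambda^C$, we have
\[
\|J_{s,r}\|_\op\lesssim1,\qquad
\|\eta^r\|,\ \|E_s\|_F,\ \|H_r\|_\op\lesssim N^{-1/2},\qquad
\|\varphi_s\|,\ \|q\|\lesssim N^{1/2}.
\]
This proves the bound on $\zeta$, and shows that the last term of \eqref{eq:R} is $\lesssim1/N$. The summand of $q$ with index $s$ contributes to $\frac1N\tr(P_k\,\partial q/\partial z^0)$ the amount
\begin{align*}
&\<\eta^{s+1},w\>\,\frac1N\tr(D_sJ_{s,0}P_k)+\frac1N\<w,H_{s+1}P_k\varphi_s\>&&(s\text{ even}),\\
&\frac{\<\varphi_s,w\>}N\sum_{a=s+1}^T\tr(E_aJ_{a,0}P_kJ_{a,s+1}^\sT)+\frac1N\<w,D_sJ_{s,0}P_k\eta^{s+1}\>&&(s\text{ odd}).
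\end{align*}
In each line the first term is $\lesssim1$ and the second is $\lesssim N^{-1/2}$. So $|\mathcal R|\le C\Lambda^C$.

Now let $\Lambda\le L$. For $s=0$, the first term differs from $\beta_{0,k}\<\eta^1,w\>$ by at most $C\Delta$. For even $s\ge2$, it is at most $C(\eps_N+\Delta)$ in absolute value, by Lemma \ref{lem:trace} with $r=s$ and $E$ a constant multiple of $D_s$. For odd $s$, the same bound follows with $r=s+1$ and $E$ a constant multiple of $NE_a$.
\end{proof}

\subsection{Analysis of the Dependence Between Folds}

Let $w$ be a function of independent variables $(\omega_l)_{l\in S}$, with $\|w\|\le1$. Let $w^{(l)}$ be its value when $\omega_l$ is replaced by an independent copy. We call $w$ \emph{$\gamma$-spread} if $\E\<w,w^{(l)}\>^2\le\gamma$ for every $l\in S$. The condition is vacuous when $S=\emptyset$.

With $\Sigma_l=\E\{ww^\sT\mid(\omega_j)_{j\ne l}\}$, we have $\E\<w,w^{(l)}\>^2=\E\|\Sigma_l\|_F^2$. This has two consequences for a $\gamma$-spread vector.
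\begin{itemize}
\item[(S1)] If $w'$ is obtained by resampling any nonempty set of the variables, then $\E\<w,w'\>^2\le\gamma$, by Jensen's inequality.
\item[(S2)] If $\|e\|\le1$ and, for some $l\in S$, $e$ is a function of $(\omega_j)_{j\ne l}$ and of further independent variables, then $\E\<e,w\>^2=\E\,e^\sT\Sigma_le\le\sqrt\gamma$.
\end{itemize}

The first lemma is an energy increment argument of the kind used for weak regularity \cite{FK99}.

\begin{lemma}\label{lem:split}
Let $e_1,\dots,e_m$ be atoms with support $S$, and let $\gamma>0$. There are $\gamma$-spread atoms $w_1,\dots,w_m$ with support $S$ such that:
\begin{itemize}
\item[(i)] $\<e_i-w_i,w_j\>=0$ for all $i,j$;
\item[(ii)] each $e_i-w_i$ is a linear combination of at most $2m/\gamma$ atoms whose supports are proper subsets of $S$, with random coefficients bounded in terms of $m$ and $\gamma$ only.
\end{itemize}
\end{lemma}

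\begin{proof}
We build mutually orthogonal vectors $b_1,b_2,\dots$, each a function of $(\cD_l)_{l\in S}$ of norm $0$ or $1$. At each stage, put $w_i=e_i-\sum_j\<e_i,b_j\>b_j$, so that (i) holds.

Suppose that $\E\<w_i,w_i^{(l)}\>^2>\gamma$ for some $i$ and $l$. Fixing a suitable value of the resampled fold gives an atom $e$ with support $S\setminus\{l\}$ and $\E\<w_i,e\>^2>\gamma$. Let $e^\perp$ be the component of $e$ orthogonal to the current $b_j$. Append $b=e^\perp/\|e^\perp\|$ if $\|e^\perp\|^2\ge\gamma/2$, and $b=0$ otherwise.

Since $\<w_i,e\>=\<w_i,e^\perp\>$, we have $\<w_i,b\>^2\ge\<w_i,e\>^2-\gamma/2$. So $\sum_i\E\|w_i\|^2$ drops by more than $\gamma/2$, and the process stops within $2m/\gamma$ steps. Each step divides by a number that is at least $\sqrt{\gamma/2}$, which bounds the coefficients in (ii).
\end{proof}

The second lemma is a Gaussian version of the counting argument in \cite{BGKL03}.

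\begin{lemma}\label{lem:grid}
Let $Z$, $\omega_0$ and $(\omega_l)_{l\in S}$ be independent, where $Z$ is a matrix with i.i.d.\ $\normal(0,1)$ entries. Let $w$ be a $\gamma$-spread function of $(\omega_l)_{l\in S}$. For $l\in S$, let $\pi_l$ be a function of all the variables except $\omega_l$, taking at most $e^H$ values. Let $\pi_0$ be a function of all the variables, taking at most $e^{H_0}$ values. Let $\zeta$ be a function of $(\omega_l,\pi_l)_{l\in S\cup\{0\}}$ with $\|\zeta\|\le1$. Then, for every integer $R\ge1$,
\[
|\E\<\zeta,Zw\>|^2\le2\Big(H_0+\frac{|S|H}R\Big)\big(1+R^{|S|}\sqrt\gamma\big).
\]
\end{lemma}

\begin{proof}
Keep one copy of $(Z,\omega_0)$ and draw $R$ independent copies of each $\omega_l$, $l\in S$. Each index $\iota\in[R]^S$ selects one copy of every variable and so defines $(w^\iota,\zeta^\iota)$. The triple $(Z,w^\iota,\zeta^\iota)$ has the law of $(Z,w,\zeta)$. Put $\nu=R^{|S|}$, and let $\mathsf W$ and $\mathsf V$ be the matrices with columns $w^\iota$ and $\zeta^\iota$. Then
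\[
\nu\,\E\<\zeta,Zw\>=\E\<Z,\mathsf V\mathsf W^\sT\>.
\]

Condition on all the $\omega$'s, which fixes $\mathsf W$. There are $\nu$ instances of $\pi_0$, but only $\nu/R$ instances of each $\pi_l$, because $\pi_l$ does not depend on $\iota_l$. So $\mathsf V$ ranges over a set of at most $\exp(\nu H_0+\nu|S|H/R)$ matrices, and this set does not depend on $Z$. Each of its members satisfies $\|\mathsf V\mathsf W^\sT\|_F\le\sqrt\nu\,\|\mathsf W\|_\op$. The usual bound on the expected maximum of finitely many Gaussian variables gives
\[
\nu\,\E\<\zeta,Zw\>\le\sqrt{2\nu(H_0+|S|H/R)}\,\sqrt\nu\;\E\|\mathsf W\|_\op.
\]
By (S1), $\E\|\mathsf W\|_\op^2\le1+\E(\sum_{\iota\ne\iota'}\<w^\iota,w^{\iota'}\>^2)^{1/2}\le1+\nu\sqrt\gamma$. The same argument applies to $-\zeta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pad}}

List all pairs $(k,S)$ with $k\notin S$ in order of nondecreasing $|S|$. The \emph{rank} of a representation \eqref{eq:adm} is the position of the last pair that occurs as some $(k,S_{kj})$. The empty representation $v=0$ has rank zero.

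We use induction on $T$ and, for fixed $T$, on the rank. Rank zero is Proposition \ref{prop:std}. Let $v$ have positive rank, with last pair $(k,S)$. We may assume that state evolution holds at steps below $T$ for all admissible inputs, and at step $T$ for those of smaller rank.

\vspace{.5em}
\noindent\textbf{Step 1: rounding.}
Round every atom to an $\eps$-net of the unit ball of $x^\perp$, of size at most $(3/\eps)^d$, and round every coefficient to a multiple of $\eps$. For small $\eps$ the new input is admissible with margin $\kappa/2$. It has the same rank, and it is within $O(\eps)$ of $v$ in $\|\cdot\|_N$. By \eqref{eq:lip}, it suffices to treat rounded inputs.

We therefore assume that each atom takes at most $e^{Cd}$ values and that the vector of all coefficients takes at most $C$ values. From now on, $C$ may depend on the rounded input. It does not depend on $d$, or on the parameters
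\[
\theta\in(0,1),\qquad R\in\mathbb N,\qquad\gamma=R^{-2K}.
\]

\noindent\textbf{Step 2: lowering the rank.}
Write $v_k=v^\circ+\sqrt N\sum_{i\le m}\alpha_ie_i$, where $e_1,\dots,e_m$ are the atoms of $v_k$ with support $S$. Take $w_1,\dots,w_m$ from Lemma \ref{lem:split}, and put $\tilde w=\sqrt N\sum_i\alpha_iw_i$. By part (i) of that lemma, $\<v_k-\tilde w,\tilde w\>=\<v^\circ,\tilde w\>$. Hence
\[
\|v_k-\tilde w\|_N^2\le\|v_k\|_N^2+2|\<v^\circ,\tilde w\>|/N.
\]
Every atom of $v^\circ$ has a support that differs from $S$ and is no larger, so it misses some $l\in S$. By (S2), $\E|\<v^\circ,\tilde w\>|/N\le C\gamma^{1/4}$. The event $\cE=\{\|v_k-\tilde w\|_N\le\sigma_k-\kappa/2\}$ therefore satisfies $\P(\cE^c)\le C\gamma^{1/4}$.

Put $w=\one_\cE\tilde w$, so that $\|w\|_N\le2\sigma_k$. For $\lambda\in[0,1]$, let $v^\lambda$ be the input obtained from $v$ by replacing $v_k$ with $\one_\cE v_k-\lambda w$. By convexity of the norm, each $v^\lambda$ is admissible with margin $\kappa/2$. We have $v^0=v$ on $\cE$. By Lemma \ref{lem:split}(ii), $v^1$ has smaller rank than $v$, so $\E\Phi(M,v^1)\to0$.

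\vspace{.5em}
\noindent\textbf{Step 3: integration by parts.}
Let $\tilde M$ be a copy of $M$ independent of everything else, and define
\[
M^\theta=M(I-Q)+(\cos\theta\,M+\sin\theta\,\tilde M)Q,\qquad Z=(\sin\theta\,M-\cos\theta\,\tilde M)Q.
\]
Then $(M^\theta,g,y)$ has the law of $(M,g,y)$. The matrix $Z$ is independent of $(M^\theta,g,y)$ and has the law of $MQ$. Moreover $MQ=\cos\theta\,M^\theta Q+\sin\theta\,Z$.

We run \eqref{eq:pad} with the matrix $M^\theta$, while the inputs remain functions of the original data. Since $\|M^\theta-M\|_\op\le\theta(\|M\|_\op+\|\tilde M\|_\op)$, the bound \eqref{eq:lip} and Step 2 give
\begin{equation}\label{eq:interp}
\E\Phi(M,v)\le C\gamma^{1/4}+C\theta+o(1)+\int_0^1\big|\E\,\partial_w\Phi(M^\theta,v^\lambda)\big|\,d\lambda.
\end{equation}

Apply Lemma \ref{lem:deriv} at $(M^\theta,v^\lambda)$. Condition on $(M,y)$, which fixes $v^\lambda$ and $w$. Then $\zeta$ is a smooth function of $(\tilde M,\xi)$ with polynomially bounded derivatives. Gaussian integration by parts in $\xi$ shows that the second term of \eqref{eq:deriv} has mean zero. Integration by parts in $\tilde M$, together with $Qw=w$, gives $\E\<\tilde Mw,\zeta\>=\sin\theta\;\E\dv_w\zeta$. Finally, $M^\theta w-\tilde Mw/\sin\theta=\cot\theta\,Zw$. Therefore
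\begin{equation}\label{eq:ibp}
\E\,\partial_w\Phi(M^\theta,v^\lambda)=\cot\theta\;\E\<\zeta,Zw\>+\E\mathcal R.
\end{equation}

The quantity $\Delta$ involves only steps below $T$, so $\Delta(M,v^\lambda)\to0$ in probability by the induction on $T$. It is also bounded. By \eqref{eq:lip}, $\E\Delta(M^\theta,v^\lambda)\le C\theta+o(1)$. The two bounds on $\mathcal R$ in Lemma \ref{lem:deriv} now give
\begin{equation}\label{eq:ER}
\E|\mathcal R|\le C\theta+o(1).
\end{equation}

\noindent\textbf{Step 4: the counting argument.}
Since $\zeta$ is supported on $I_k$, only the corresponding rows $Z_{I_k}$ enter \eqref{eq:ibp}. In an orthonormal basis of $x^\perp$, the matrix $\sqrt NZ_{I_k}$ has i.i.d.\ $\normal(0,1)$ entries. Define
\[
\omega_l=(\cD_l,\tilde M_{I_l})\quad(l\in S),\qquad
\omega_0=\big(M^\theta_{I_k},\,y_{I_k},\,\xi,\,(\cD_l,\tilde M_{I_l})_{l\notin S\cup\{k\}}\big).
\]
These variables and $Z_{I_k}$ are mutually independent, and $\cD_k$ is a function of $(Z_{I_k},\omega_0)$. The $\omega$'s alone determine $M^\theta,g,y,\xi$, the $w_i$, and every atom of $v$ whose support does not contain $k$.

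Consider an atom of $v$ whose support $S'$ contains $k$. Since $|S'|\le|S|$ and $k\notin S$, there is some $l\in S\setminus S'$. Include the value of this atom in $\pi_l$. Let $\pi_0$ be the vector of all coefficients of $v$. By Step 1, we can take $H=Cd$ and $H_0=C$.

The $\omega$'s and $\pi$'s together determine $v$, $\tilde w$, $\cE$ and $v^\lambda$, and hence $\zeta$. Here $\Lambda$ is computed from $M^\theta$, so it is a function of the $\omega$'s. The event $\{\Lambda>L\}$ contributes $o(1)$ to $\E\<\zeta,Zw\>$, and on its complement $\|\zeta\|\le C/\sqrt N$. Write
\[
\<\zeta,Zw\>=\sum_{i\le m}\big\<\one_\cE\alpha_i\zeta,\sqrt NZw_i\big\>
\]
and apply Lemma \ref{lem:grid} to each term. Since $R^{|S|}\sqrt\gamma\le1$, we obtain
\begin{equation}\label{eq:corr}
|\E\<\zeta,Zw\>|\le\frac C{\sqrt N}\Big(1+\frac dR\Big)^{1/2}+o(1)\le\frac C{\sqrt R}+o(1).
\end{equation}

For fixed $\theta$, the right side of \eqref{eq:ibp} is bounded uniformly in $\lambda$ and $d$. We may therefore insert \eqref{eq:ibp}--\eqref{eq:corr} into \eqref{eq:interp} and pass to the limit:
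\[
\limsup_{d\to\infty}\E\Phi(M,v)\le C\Big(R^{-K/2}+\theta+\frac1{\theta\sqrt R}\Big).
\]
Letting $R\to\infty$ and then $\theta\to0$ completes the induction. \qed

\subsection{Putting Everything Together: Proof of Theorem \ref{thm:main}}\label{app:final}

If the derivatives are continuous, every parameter is regular, and \eqref{eq:family} confines $\hat\vartheta$ to a compact set. So it is enough to treat the general hypothesis. Let $z^s$, $s\le2t+1$, now denote the iterates of the true algorithm \eqref{eq:init}--\eqref{eq:gamp}.

Fix $\vartheta\in\Theta$ and $\eps\in(0,1)$. Convolve $f_s$ and $h_s$, in all their arguments, with a smooth probability density supported in the ball of radius $\eps$. Multiply the results by a smooth cutoff at scale $1/\eps$. This gives smooth, compactly supported functions $f_s^\eps,h_s^\eps$ with uniformly bounded Lipschitz constants, which converge locally uniformly to $f_s,h_s$. Moreover $(h_s^\eps)'(p_\eps)\to h_s'(p)$ whenever $p_\eps\to p$ and $h_s'$ is continuous at $p$, and likewise for $f_s$.

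Put $\vartheta^\eps=(\mu_k,\sigma_k+2\eps)_{k\in[K]}$. By regularity, dominated convergence and induction on $s$, the state evolution parameters and the coefficients $\beta$ for $(\vartheta^\eps,f^\eps,h^\eps)$ converge to those for $(\vartheta,f,h)$ as $\eps\to0$. The same argument shows that the state evolution for $(f,h)$ is continuous at $\vartheta$.

Let $\mathcal A_\eps=\{\|\hat\vartheta-\vartheta\|_\infty<\eps\}$. The input $v_k=\one_{\mathcal A_\eps}Q\hat x^{(k)}$ is admissible for $\vartheta^\eps$, with margin $\eps$. Let $z^{s,\eps}$ be the padded iterates for this input and for $(\vartheta^\eps,f^\eps,h^\eps)$. Proposition \ref{prop:pad} applies to them.

Call a random variable $\Gamma=\Gamma_{\eps,d}$ \emph{negligible} if, for every $c>0$ and all sufficiently small $\eps$, we have $\P(\mathcal A_\eps\cap\{|\Gamma|>c\})\to0$ as $d\to\infty$. We claim that $\|z^s-z^{s,\eps}\|_N$ is negligible for all $s\le2t+1$. On $\mathcal A_\eps$,
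\[
z^0-z^{0,\eps}=\sum_kP_k\big((\hat\mu_k-\mu_k)g-\tau_k\xi\big),\qquad
\tau_k^2\le C\eps,\qquad
\|\hat x^{(k)}-\sqrt\delta\mu_kx-v_k\|_N\le\eps.
\]
This gives the claim for $s=0$.

Suppose the claim holds up to step $s\le 2t$. Then the $W_2$ distance from the empirical law at step $s$ to the law predicted from $\vartheta$ is negligible (within each fold if $s=0$). By regularity, integration of $\varphi_s'$ is a continuous functional at the predicted law. So the memory coefficients of the two algorithms differ by a negligible amount. Next,
\[
\|\varphi_s(z^s)-\varphi_s^\eps(z^{s,\eps})\|_N\le C\|z^s-z^{s,\eps}\|_N+\|(\varphi_s-\varphi_s^\eps)(z^{s,\eps})\|_N.
\]
By Proposition \ref{prop:pad}, the last term converges in probability to a constant, and this constant tends to zero with $\eps$. Subtracting the two recursions and using $\P(\|M\|_\op\le L)\to1$ proves the claim at step $s+1$.

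The claim and the continuity of state evolution at $\vartheta$ show that the left sides of \eqref{eq:mainX} and \eqref{eq:mainU} are negligible. Fix $c>0$. Every $\vartheta\in\Theta$ thus has an open neighborhood such that the probability that $\hat\vartheta$ lies in it and either left side exceeds $c$ in absolute value tends to zero. Finitely many of these neighborhoods cover $\Theta$, and their union contains $\hat\vartheta$ with probability tending to one. \qed

\section{An Auxiliary Lemma}\label{app:trace}

The next lemma expresses the familiar fact that memory terms cancel backtracking contributions (see, e.g., \cite{BLM15}). We need it uniformly over the diagonal weights, since ours depend on $M$ in an arbitrary way.

\begin{lemma}\label{lem:trace}
Fix $T$ and $L\ge2+\delta^{-1/2}$. There are random variables $\eps_N(M)\to0$ in probability such that the following holds whenever $\|M\|_\op\le L$. Let $D_0,\dots,D_{T-1}$ be any diagonal matrices with $\|D_a\|_\op\le L$, let $|\beta_a|\le L$, and define $J_{s,r}$ by \eqref{eq:J}. Then, for every $k$, every even $r$ with $2\le r\le s\le T$, and every diagonal $E$ with $\|E\|_F\le\sqrt N$,
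\[
\frac1N\big|\tr(EJ_{s,0}P_kJ_{s,r}^\sT)\big|\le\eps_N(M)+C\sum_{1\le a<T}\Big|\beta_a-\frac1N\tr D_a\Big|.
\]
\end{lemma}

\begin{proof}
The matrices $J_{s,r}$ are Lipschitz in the $\beta_a$ in operator norm, and $\tr|E|\le CN$. So we may assume that $\beta_a=\frac1N\tr D_a$, and we must show that the supremum of the left side tends to zero in probability. The entries of $E$ exceeding $L'$ in absolute value have total absolute value at most $N/L'$, and contribute at most $C/L'$. So we may also assume that $\|E\|_\op\le L'$ for a fixed $L'$.

First let the diagonal matrices be deterministic. By \eqref{eq:J}, $J_{s,r}$ is obtained from the word
\[
M_{s-1}D_{s-1}M_{s-2}D_{s-2}\cdots M_rD_r
\]
by summing over all sets of disjoint pairs of neighboring letters $M_a,M_{a-1}$, and replacing $M_aD_aM_{a-1}$ by $-\beta_aI$ for each pair in the set. Since $r$ is even, the letters $M$ and $M^\sT$ alternate around the trace.

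By Wick's formula (see \cite{MS17}), the expected normalized trace of such a word is a sum over non-crossing pairings of its letters, up to an error $O(1/N)$ that is uniform in the diagonal matrices. In this sum, matching two neighbors has the effect of replacing $M_aD_aM_{a-1}$ by $\beta_aI$. By inclusion--exclusion, the only pairings that survive in $\frac1N\E\tr(EJ_{s,0}P_kJ_{s,r}^\sT)$ are those that match no neighbors inside either of the two words.

A non-crossing pairing that matches two letters of the same word also matches two neighbors in that word. A surviving pairing must therefore match every letter to a letter of the other word. This is impossible, because the words have $s$ and $s-r$ letters. Hence the expectation is $O(1/N)$.

On the convex set $\{\|M\|_\op\le L\}$, the normalized trace is $CN^{-1/2}$-Lipschitz in $M$ for the Frobenius norm. Compose it with the projection onto this set, which changes its mean by $o(1)$ uniformly. Since the entries of $M$ have variance $1/N$, Gaussian concentration bounds the probability of a deviation of size $\eps$ by $2\exp(-c\eps^2N^2)$. On the same set, the normalized trace is $C$-Lipschitz in the diagonal matrices for the operator norm, and these matrices have an $\eps$-net of size $\exp(C_\eps N)$. A union bound over the net completes the proof.
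\end{proof}

\end{document}
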